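# A short proof of the Framstad–Øksendal–Sulem theorem on optimal consumption with jumps and proportional transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** An investor with power utility of exponent $\gamma\in(0,1)$ consumes from a bank account and trades one stock at proportional cost. The stock is a geometric Lévy process with a Brownian part and finitely many jumps on bounded intervals. Suppose that the value function is finite and that the no transaction cone is nonempty and lies in the first quadrant. We give a short proof that it is then optimal to reflect the position at the boundary of this cone. This contains the main theorem of Framstad, Øksendal and Sulem, without their smoothness hypothesis or their lower bound on the discount rate. The proof uses only one side of the Bellman equation, and transversality follows from scaling.

**Key-words:** Singular stochastic control, transaction costs, Lévy processes, reflected processes, transversality.

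## 1 Introduction

We consider the market of [FØS]. A filtered probability space satisfying the usual conditions carries an $(\mathcal F_t)$-Wiener process $W$ and an $(\mathcal F_t)$-Poisson random measure $N$ on $\mathbb R_+\times(-1,\infty)$. We call $(W,N)$ the *noise*. The Lévy measure $q$ has finite mass $\|q\|$ and finite first moment, and $\tilde N$ is the compensated measure. The amounts $Z=(X,Y)$ held in the bank and in the stock satisfy

$$
\begin{aligned}
dX&=(rX-c)\,dt-(1+\lambda)\,d\mathcal L+(1-\mu)\,d\mathcal M,\\
dY&=Y(t^-)\Big(\alpha\,dt+\sigma\,dW+\int\eta\,\tilde N(dt,d\eta)\Big)+d\mathcal L-d\mathcal M,
\end{aligned}\tag{1.1}
$$

with $Z(0^-)=z=(x,y)$. Here $c$ is the consumption rate, and $\mathcal L,\mathcal M$ are cumulative purchases and sales. We assume $\sigma>0$, $\lambda\ge0$, $0\le\mu\le1$ and $\lambda+\mu>0$. The *solvency region* is

$$\mathcal S=\{w_1\ge0,\ w_2\ge0\},\qquad w_1=x+(1+\lambda)y,\quad w_2=x+(1-\mu)y,$$

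and $\mathcal S^0$ is its interior. Let $\theta$ be the polar angle, and fix a nonempty open convex cone $U=\{\theta_1<\theta<\theta_2\}\subset\mathcal S$.

**Definition 1.1.** A control $(c,\mathcal L,\mathcal M)$ is *admissible* from $z\in\mathcal S$ if:

(i) $c\ge0$ is progressive and locally integrable;

(ii) $\mathcal L,\mathcal M$ are adapted, right-continuous and nondecreasing, and vanish at $0^-$;

(iii) $Z(t)\in\overline U$ for all $t\ge0$.

The definition in [FØS] says "predictable". However, the optimal policy there trades at the jump times of $N$, so it must be read as in (ii).

Fix $\delta>0$ and $\gamma\in(0,1)$. Put $u(c)=c^\gamma/\gamma$ and $d\nu=e^{-\delta t}dt\,dP$, and define

$$J(c)=\int u(c)\,d\nu,\qquad V(z)=\sup\{J(c):(c,\mathcal L,\mathcal M)\text{ admissible from }z\}.$$

For $q=0$, Davis and Norman [DN] showed that the optimal position is reflected in a cone. Shreve and Soner [SS] weakened their assumptions by combining viscosity solutions with concavity. The later treatments [CSZ] and [HTZ] rest on ordinary differential equations, which jumps make nonlocal.

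Theorem 4.3 of [FØS] extends the reflection result to (1.1). It assumes that $V\in C^2(U)$, that the cone lies in the first quadrant, and that $\delta$ exceeds an explicit bound. Its proof passes through a verification theorem, a comparison with Merton's problem, both viscosity inequalities and a growth estimate for the optimal wealth. De Vallière, Kabanov and Lépinette [DKL] develop the viscosity theory, including uniqueness, for several Lévy-driven assets. Lépinette and Tran [LT] identify an optimal làdlàg strategy for two assets. For two Brownian stocks, Jeon, Kim and Oh [JKO] construct the optimal plan without assuming differentiability.

Our purpose is a short proof of the theorem of [FØS], assuming only that $V$ is finite and that the cone is nonempty and lies in the first quadrant (Theorem 4.2). It rests on two observations.

* The reflected policy cannot earn more than $V$, so we need only show that it earns at least $V$. For this the *subsolution* inequality suffices. With concavity, that inequality also gives all the smoothness required.
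* Adding $\varepsilon$ times one control to another raises the available value by $O(\varepsilon)$. Utility collected where the other control collects almost none would add a term of order $\varepsilon^\gamma$. So no utility can escape to infinity, and transversality holds for *every* admissible control.

The second observation is a form of the uniform integrability argument of Kramkov and Schachermayer [KS]. The test function argument in Section 3 is standard (see [FS]), and using it to obtain regularity of a concave value function follows [SS]. Our contribution is to reduce the theorem to these steps. Beyond standard stochastic calculus, we use only two results, stated in Section 4. No result of [FØS] is used, and its viscosity characterization of $V$ is neither needed nor reproved.

## 2 The value function and the no transaction cone

A purchase moves the state along $e_1=(-(1+\lambda),1)$ and raises its angle. A sale moves it along $e_2=(1-\mu,-1)$ and lowers its angle. Put

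$$L\varphi=e_1\cdot\nabla\varphi,\qquad M\varphi=e_2\cdot\nabla\varphi .$$

The vectors $e_1,e_2$ generate the cone $-\mathcal S$. So one trade leads from $z$ to $z'$ exactly when $z-z'\in\mathcal S$, and we then write $z\succeq z'$.

Trading to the origin and staying there is always admissible. Admissible controls can be added and multiplied by positive constants, together with their initial points. Hence $V$ is nonnegative, concave, homogeneous of degree $\gamma$ and nondecreasing for $\succeq$. From now on we assume

$$V<\infty .\tag{2.1}$$

By monotonicity and homogeneity, finiteness at one point of $\mathcal S^0$ is enough, and it gives $V(z)\le K|z|^\gamma$ for some $K$.

**Lemma 2.1.** *Let $c_n$ be consumption rates admissible from $z$. If $0\le d_n\le c_n$ and $d_n\to0$ in $\nu$-measure, then $J(d_n)\to0$.*

**Proof.** Let $b=\limsup J(d_n)$, let $a$ be any rate admissible from $z$, and let $\varepsilon>0$. Then $a+\varepsilon c_n$ is admissible from $(1+\varepsilon)z$, so

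$$(1+\varepsilon)^\gamma V(z)\ge\int\max\{u(a),u(\varepsilon d_n)\}\,d\nu=J(a)+\varepsilon^\gamma J(d_n)-\int\min\{u(a),u(\varepsilon d_n)\}\,d\nu .$$

The last integral tends to $0$ by dominated convergence. Taking the supremum over $a$ gives $\varepsilon^\gamma b\le((1+\varepsilon)^\gamma-1)V(z)\le\varepsilon V(z)$. Let $\varepsilon\downarrow0$. $\square$

On the half-line $\{w_1=1\}\cap\mathcal S^0$, the function $V$ is concave and nonincreasing in the direction $e_1$. So there is an angle $\theta_1^*$ such that $V$ is constant there for $\theta\le\theta_1^*$ and has strictly negative one-sided slopes for $\theta>\theta_1^*$.

In the same way, on $\{w_2=1\}\cap\mathcal S^0$ it is constant for $\theta\ge\theta_2^*$ and has strictly negative slopes in the direction $e_2$ for $\theta<\theta_2^*$. Our second and last assumption is

$$0\le\theta_1^*<\theta_2^*\le\pi/2 .\tag{2.2}$$

The *buy region*, *no transaction cone* and *sell region* are the parts of $\mathcal S$ given by

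$$B=\{\theta\le\theta_1^*\},\qquad D=\{\theta_1^*<\theta<\theta_2^*\},\qquad S=\{\theta\ge\theta_2^*\}.$$

We write $\partial_iD$ for the ray $\theta=\theta_i^*$.

**Lemma 2.2.** *We have $D\subset U$. The function $V$ is continuous on $\mathcal S$, positive on $\mathcal S^0$ and zero on $\partial\mathcal S$. For some constants $K_1,K_2$,*

$$V=v_1:=K_1w_1^\gamma\ \text{ on }B,\qquad V=v_2:=K_2w_2^\gamma\ \text{ on }S.\tag{2.3}$$

**Proof.** From a point with $\theta<\theta_1$, the investor must enter $\overline U$ at once. Since sales lower the angle, the initial trade contains the purchase leading to the ray $\theta_1$. That purchase therefore leaves $V$ unchanged, so $\theta_1\le\theta_1^*$. Likewise $\theta_2^*\le\theta_2$.

Since $\theta_1^*<\theta_2^*$, $V$ is not identically zero. By concavity it is positive and continuous on $\mathcal S^0$, and there (2.3) follows from homogeneity. The formulas show that $V\to0$ at $\partial\mathcal S$, and then $V=0$ on $\partial\mathcal S$ by monotonicity.

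The last sentence needs $S$ to have interior points, which fails only if $\mu=1$ and $\theta_2^*=\pi/2$. In that case $S$ is the positive $y$-axis, and every admissible rate satisfies $\int_0^\infty e^{-rt}c\,dt\le x$. If $z_n$ tends to a point of $S$, nearly optimal rates from $z_n$ therefore tend to $0$ in measure. They are all admissible from one fixed $z\succeq z_n$, so Lemma 2.1 gives $V(z_n)\to0$. $\square$

We include a proof of the dynamic programming principle in the form we need.

**Lemma 2.3.** *Fix a control admissible from $z$, with rate $c$ and state $Z$, and a bounded stopping time $\tau$. Then*

$$\int_{\{t>\tau\}}u(c)\,d\nu\ \le\ \mathbb E\big[e^{-\delta\tau}V(Z(\tau))\big]\ \le\ \sup_{c'}\int_{\{t>\tau\}}u(c')\,d\nu,\tag{2.4}$$

*where $c'$ ranges over the rates admissible from $z$.*

**Proof.** We first show that, on any filtered space, it suffices to use controls that are nonanticipating functions of the noise. Fix $s\in(1-\mu,1+\lambda)$, so that $x+sy$ is comparable to $|(x,y)|$ on $\mathcal S$. For large $C$, the process

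$$e^{-Ct}(X+sY)(t)+\int_{[0,t]}e^{-Ct'}\big(c\,dt'+(1+\lambda-s)\,d\mathcal L+(s-1+\mu)\,d\mathcal M\big)$$

is a nonnegative local supermartingale. Hence $\int_0^tc$, $\mathcal L(t)$ and $\mathcal M(t)$ are integrable.

Replace them by their conditional expectations given the whole noise. The new control is nonanticipating, since the noise increments after $t$ are independent of $\mathcal F_t$. It is admissible, since (1.1) is linear for fixed noise and $\overline U$ is convex. It is at least as good, by Jensen's inequality. In particular, $V$ does not depend on the filtered space.

Let $\varepsilon>0$. By Lemma 2.2 we can split $\mathcal S$ into countably many Borel sets $C_k$ and choose $z_k^\pm\in\mathcal S$ such that

$$z_k^+\succeq z'\succeq z_k^-\ \text{ for all }z'\in C_k,\qquad V(z_k^+)-V(z_k^-)\le\varepsilon .$$

(Near $\partial\mathcal S$, take $z_k^-=0$.) Consider the probability with density proportional to $e^{-\delta\tau}1_{\{Z(\tau)\in C_k\}}$. Under it, the noise restarted at $\tau$ is a noise for $(\mathcal F_{\tau+t})$. The control restarted at $\tau$, preceded by the trade from $z_k^+$ to $Z(\tau)$, is admissible from $z_k^+$. So it earns at most $V(z_k^+)$.

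Conversely, on $\{Z(\tau)\in C_k\}$ we may trade to $z_k^-$ at time $\tau$ and then apply an $\varepsilon$-optimal control from $z_k^-$ to the restarted noise. Summing over $k$ and letting $\varepsilon\downarrow0$ gives both inequalities. $\square$

## 3 A one-sided Bellman inequality

Extend $V$ by zero outside $\mathcal S$. Put $\tilde\alpha=\alpha-\int\eta\,dq$ and, for $p>0$,

$$\tilde u(p)=\max_{c\ge0}\{u(c)-cp\}.$$

The maximum is attained at $c=p^{1/(\gamma-1)}$. For $\varphi$ with $\varphi_x>0$, define

$$H\varphi=\tfrac12\sigma^2y^2\varphi_{yy}+rx\varphi_x+\tilde\alpha y\varphi_y-(\delta+\|q\|)\varphi+\tilde u(\varphi_x)+\int V(x,y+y\eta)\,dq(\eta).$$

The integral always contains $V$, and it is continuous in $(x,y)$ by dominated convergence. We say that $\varphi$ *touches* a function at $z_0$ if $\varphi$ is $C^2$ near $z_0$, lies above the function there, and equals it at $z_0$.

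**Lemma 3.1.** *If $\varphi$ touches $V$ at $z_0\in\mathcal S^0$, and $L\varphi(z_0)<0$, $M\varphi(z_0)<0$, then $H\varphi(z_0)\ge0$.*

**Proof.** Since $L\varphi+M\varphi=-(\lambda+\mu)\varphi_x$, we have $\varphi_x(z_0)>0$. Suppose $H\varphi(z_0)<0$. Let $O$ be the open ball of radius $\varepsilon$ about $z_0$, and put

$$\psi(z)=\varphi(z)+|z-z_0|^4-\varepsilon^4 .$$

For small $\varepsilon$ we have $\overline O\subset\mathcal S^0$, and $L\psi$, $M\psi$, $H\psi$ are negative on $\overline O$. Also $V\le\psi+\varepsilon^4$ on $O$ and $V\le\psi$ on $\partial O$.

Take any control admissible from $z_0$. Let $\tau$ be the first time at which $Z\notin O$ or $N$ jumps, and set

$$\Gamma(t)=\int_0^{t\wedge\tau}e^{-\delta s}u(c)\,ds+1_{\{t<\tau\}}e^{-\delta t}\psi(Z(t))+1_{\{t\ge\tau\}}e^{-\delta\tau}V(Z(\tau)).$$

Trades within $\overline O$ do not increase $\psi$. If $N$ does not jump at $\tau$, the segment from $Z(\tau^-)$ to $Z(\tau)$ meets $\partial O$ at some $z'$, and

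$$V(Z(\tau))\le V(z')\le\psi(z')\le\psi(Z(\tau^-)).$$

If $N$ has a jump of size $\eta$ at $\tau$, then $V(Z(\tau))\le V(X(\tau^-),(1+\eta)Y(\tau^-))$. By Itô's formula, $\Gamma(t)$ is therefore at most

$$\psi(z_0)+\int_0^{t\wedge\tau}e^{-\delta s}H\psi(Z)\,ds$$

plus a martingale starting at $0$. Hence $\mathbb E\,\Gamma(1)\le V(z_0)-\varepsilon^4$. The first inequality in (2.4), at time $1\wedge\tau$, gives

$$J(c)\le\mathbb E\,\Gamma(1)+e^{-\delta}\varepsilon^4\le V(z_0)-(1-e^{-\delta})\varepsilon^4 .$$

The control was arbitrary, so this contradicts the definition of $V(z_0)$. $\square$

If $V$ is $C^2$ in $D$, the choice $\varphi=V$ gives $HV\ge0$ there at once. The next result removes that hypothesis and covers the case where a side of $D$ is an axis.

**Proposition 3.2.** **a)** *In the open first quadrant, $V$ is $C^1$ with locally Lipschitz gradient and $V_x>0$. Moreover, $HV\ge0$ on almost every ray of $D$.*

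**b)** *If $\partial_iD$ is not contained in $\partial\mathcal S$, then $Hv_i\ge0$ on $\partial_iD\setminus\{0\}$.*

**Proof.** **a)** Let $g(y)=V(1,y)$ for $y>0$. If $h$ touches $g$ at $y_0$, with slope $m$, then $\varphi=x^\gamma h(y/x)$ touches $V$ at $(1,y_0)$. At that point

$$L\varphi=(1+(1+\lambda)y_0)m-(1+\lambda)\gamma g(y_0),\qquad M\varphi=(1-\mu)\gamma g(y_0)-(1+(1-\mu)y_0)m .$$

Both are nonpositive, by monotonicity of $V$.

Suppose the concave function $g$ has a corner at $y_0$. The two expressions are then nonpositive for every $m\in[g'(y_0^+),g'(y_0^-)]$, hence negative for $m$ inside this interval. For such $m$, the function

$$h(y)=g(y_0)+m(y-y_0)-n(y-y_0)^2$$

touches $g$ for every $n$. As $n\to\infty$ we get $H\varphi(1,y_0)\to-\infty$, contradicting Lemma 3.1. So $g$ and $V$ are $C^1$. Euler's identity and $LV\le0$ give $0<\gamma V=xV_x+yV_y\le w_1V_x$, so $V_x>0$.

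Now any touching $h$ has $h'(y_0)=g'(y_0)$. Consequently

$$H\varphi(1,y_0)=\tfrac12\sigma^2y_0^2\,\big(h''(y_0)-k(y_0)\big),$$

where $k$ is a continuous function on $(0,\infty)$ that does not depend on $h$. In $D$ we have $LV<0$ and $MV<0$. So Lemma 3.1 gives $h''(y_0)\ge k(y_0)$ for $y_0\in I=(\tan\theta_1^*,\tan\theta_2^*)$.

Let $F''=k$. Then $g-F$ is convex on $I$. Otherwise it would rise above one of its chords, and some strictly concave parabola $p$ would touch it at a point of $I$. The function $h=F+p$ would then have $h''<k$ there.

Thus $k\le g''\le0$ on $I$ in the sense of distributions. Outside $I$, $g$ is given by (2.3). It follows that $g'$ is locally Lipschitz on $(0,\infty)$, and that $HV(1,y)\ge0$ for almost every $y\in I$. Homogeneity completes the proof of a).

**b)** For $s\in(1-\mu,1+\lambda)$, let $K(s)$ be the maximum of $V/(x+sy)^\gamma$ over the unit vectors of $\mathcal S$. It is attained at some $z_s\in\mathcal S^0$. The function $\varphi_s=K(s)(x+sy)^\gamma$ touches $V$ at $z_s$, and $L\varphi_s,M\varphi_s<0$. Hence $z_s\in\overline D$ by (2.3), and $H\varphi_s(z_s)\ge0$ by Lemma 3.1.

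Let $s\uparrow1+\lambda$ if $i=1$, and $s\downarrow1-\mu$ if $i=2$. On the unit vectors of $\overline D$, the ratio converges uniformly to $V/w_i^\gamma$. This limit has maximum $K_i$, attained only on $\partial_iD$. So $K(s)\to K_i$, and $z_s$ tends to the unit vector of $\partial_iD$. Pass to the limit in $H\varphi_s(z_s)\ge0$. $\square$

## 4 The reflected policy and its optimality

Define the feedback rate on $\overline D$ by

$$c^*=V_x^{1/(\gamma-1)},\tag{4.1}$$

with $c^*=0$ on $\partial\mathcal S$. If $\partial_iD$ is an axis not contained in $\partial\mathcal S$, we read $V_x$ there as $(v_i)_x$. This is the left derivative of $V$, so it equals $\partial V/\partial x$ whenever the latter exists. The function $c^*$ is homogeneous of degree one.

The *reflected policy* is the solution of (1.1) subject to the following conditions.

(R1) $Z(t)\in\overline D$ and $c(t)=c^*(Z(t))$ for $t\ge0$.

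(R2) The continuous parts of $\mathcal L$ and $\mathcal M$ increase only on $\partial_1D$ and $\partial_2D$, respectively.

(R3) At time $0$ and at each jump of $N$, a position in $B$ (respectively $S$) is brought to $\overline D$ by the least purchase (respectively sale). The processes $\mathcal L,\mathcal M$ have no other jumps.

We use two standard facts.

*The Skorohod map* [KLRS, Section 1.2 and Corollary 1.6]. Let $f$ be a continuous path starting in a closed, possibly unbounded, interval of positive length. There are unique continuous nondecreasing $A_1,A_2$, starting at $0$, such that $f+A_1-A_2$ stays in the interval and $A_1,A_2$ increase only at its lower and upper endpoint, respectively. The map $f\mapsto f+A_1-A_2$ is nonanticipating and Lipschitz for the supremum norm on each $[0,T]$.

*The Itô–Tanaka and occupation formulas* [RY, Chapter VI, Theorem 1.5 and Corollary 1.6]. A continuous semimartingale $\zeta$ with $d\langle\zeta\rangle=\sigma^2dt$ spends zero time in any Lebesgue null set. Itô's formula holds for $G(\zeta)$ whenever $G'$ is locally Lipschitz.

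**Lemma 4.1.** *For every $z\in\mathcal S$, the reflected policy exists and is admissible. It is unique until it reaches $\partial\mathcal S$, after which nothing is consumed.*

**Proof.** The jump times of $N$ do not accumulate, and (R3) prescribes what happens at them. So it suffices to solve between jumps.

In the open quadrant put $\zeta=\log(Y/X)$. Equation (1.1) with (R1) and (R2) becomes

$$d\zeta=\big(\tilde\alpha-r-\tfrac12\sigma^2+c^*(1,e^\zeta)\big)dt+\sigma\,dW+dA_1-dA_2,\tag{4.2}$$

reflected at the finite endpoints of $[\log\tan\theta_1^*,\log\tan\theta_2^*]$, together with

$$d\mathcal L=\frac{X\,dA_1}{1+\lambda+e^{-\zeta}},\qquad d\mathcal M=\frac{X\,dA_2}{1-\mu+e^{-\zeta}} .$$

The drift is locally Lipschitz by Proposition 3.2a). Picard iteration with the Skorohod map therefore gives a unique adapted solution of (4.2) up to explosion. Then $X$ solves a linear equation, and $Y=Xe^\zeta$.

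The drift is bounded below, so an explosion can only be to $+\infty$, which requires $\theta_2^*=\pi/2$. There is no trading just before it. Thus $Y$ has a positive limit and $X\to0$, and the state arrives continuously on the $y$-axis.

An axis bounding $D$ is never left. Indeed, jumps preserve it, and by (R2) the only trade that could move the state off it into $D$ is forbidden as soon as the state is off it. On the $x$-axis there is no trading. On the $y$-axis with $\mu<1$, the condition $X=0$ forces $d\mathcal M=c^*dt/(1-\mu)$. In both cases (1.1) is a scalar linear equation. On $\partial\mathcal S$ we neither trade nor consume. Admissibility follows from $\overline D\subset\overline U$. $\square$

**Theorem 4.2.** *Suppose that $V$ is finite and that $0\le\theta_1^*<\theta_2^*\le\pi/2$. Then, for every $z\in\mathcal S$, the reflected policy with consumption (4.1) is optimal.*

**Proof.** Let $Z$ be the reflected state, let $c=c^*(Z)$, and put

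$$\Gamma(t)=\int_0^te^{-\delta s}u(c)\,ds+e^{-\delta t}V(Z(t)).$$

By (2.3), the trades in (R3) leave $V$ unchanged. In particular $\Gamma(0)=V(z)$.

In the open quadrant, $V(Z)=X^\gamma G(\zeta)$ with $G(\zeta)=V(1,e^\zeta)$, and $G'$ is locally Lipschitz. So Itô's formula applies. The continuous trades contribute nothing, because $V$ is $C^1$ there, with $LV=0$ on $\partial_1D$ and $MV=0$ on $\partial_2D$. Since $c^*$ attains the maximum in $\tilde u(V_x)$, we obtain

$$e^{\delta t}d\Gamma=HV(Z)\,dt+\sigma YV_y\,dW+\int\big[V(X(t^-),(1+\eta)Y(t^-))-V(Z(t^-))\big]\tilde N(dt,d\eta).\tag{4.3}$$

The drift is nonnegative for almost every $t$, by Proposition 3.2a) and the occupation formula.

On an axis $\partial_iD$ not contained in $\partial\mathcal S$, (4.3) holds with $v_i$ in place of $V$, and the drift is nonnegative by Proposition 3.2b). On $\partial\mathcal S$, $\Gamma$ is constant. These formulas join at the time of arrival on the $y$-axis, because $V$ is continuous and $0\le yV_y\le\gamma V$ in the quadrant.

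Thus $\Gamma$ is a local submartingale, and there are bounded stopping times $\tau_n\uparrow\infty$ with

$$V(z)\le\mathbb E\,\Gamma(\tau_n)\le J(c)+\mathbb E\big[e^{-\delta\tau_n}V(Z(\tau_n))\big].$$

By the second inequality in (2.4), the last term is at most $J(d_n)+1/n$, where $d_n=c_n1_{\{t>\tau_n\}}$ and $c_n$ is admissible from $z$. Since $d_n\to0$ almost everywhere, Lemma 2.1 gives $J(d_n)\to0$. Hence $V(z)\le J(c)$. $\square$

**Remark 4.3.** Theorem 4.2 contains Theorem 4.3 of [FØS]. The hypothesis $V\in C^2(U)$ there implies (2.1). The angles $\theta_i^*$ are those of its Theorem 2.10, condition (4.9) there is our (2.2), and (R1)–(R3) are its Skorohod equation with feedback (4.12). Condition (4.10) there is not needed. The assumption $\lambda+\mu>0$ costs nothing: without costs, $LV=MV=0$ and the no transaction cone is empty.

## For future research

Two cases lie outside both Theorem 4.2 and the theorem of [FØS].

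* If $D$ leaves the first quadrant, the state may cross the $y$-axis, where the coordinate $\zeta$ breaks down.
* If $\|q\|=\infty$, one can no longer stop at the first jump in Lemma 3.1 or construct the policy between jumps.

Lemma 2.1 applies unchanged in both cases.
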